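# The Implicit Delta Method Without Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit delta method (IDM) of Kallus and McInerney estimates the variance of an evaluation of a fitted model by adding the evaluation to the training objective and refitting. Its justification so far is that it reproduces the classical delta method in regular, fixed-dimensional limits. We show that it has a finite-sample guarantee that the classical method lacks. Consider Gaussian regression with any convex constraint or penalty, in any dimension. The IDM interval for a linear evaluation, with the usual multiplier 1.96, covers the median of the estimator with probability at least 95%, provided the refit is tuned to move the evaluation halfway to the endpoint. It covers the true value at least as often as a Wald interval would for an exactly normal estimator with the same median bias. No fraction other than one half works. Regularizing by the evaluation is also essential: no black-box resampling scheme with polynomially many refits gives a nontrivial interval with this guarantee. We extend the result to arbitrary and multivariate evaluations, where it becomes a finite-sample Wilks theorem. A modified refit extends it to arbitrary nonconvex models with no asymptotic loss in regular ones, and an approximate version holds for constrained maximum likelihood.

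## 1 Introduction

This paper is about error bars for evaluations of models that are too large or too irregular for standard asymptotics. Here are three cases. We train a neural net with more weights than observations and ask how much its prediction at a new input would change under another draw of the data. We fit a dose–response curve constrained to be increasing and want an interval for the response at one dose. Or we fit a sparse demand model, choose the best price for each customer under it, and report the resulting profit.

The delta method applies to none of these. The Fisher information is singular in the first, the estimator has a non-normal limit in the second, and in the third neither the penalty nor the evaluation is differentiable. The bootstrap can fail with even a single constraint [1]. The implicit delta method (IDM) [12] can at least be run in all three, since it only asks us to refit with the evaluation as a regularizer and record how far the evaluation moves. But its theory shows that it agrees with the delta method in the limit, for a fixed-dimensional interior parameter with invertible information. Kallus and McInerney caution against small samples, and they leave nonparametric and constrained models open.

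In this paper, we show that IDM does not need the delta method to justify it. For regression with Gaussian noise and any convex model, the IDM interval has at least its nominal coverage for the median of the estimator at every sample size. We assume nothing about dimension, smoothness, identifiability, or correct specification, and the estimator need not be close to normal. The lasso, shape-constrained regression, kernel methods, and wide ReLU networks with weight decay are all covered.

The only change to the method is the choice of regularization weight. That choice is immaterial in the regular limit, but in general the refit must move the evaluation halfway to the end of the interval. We also prove that refitting on resampled or perturbed data cannot replace refitting with the evaluation as a regularizer. So IDM, which was proposed as a cheap substitute for the bootstrap, can do something that no bootstrap can. We then treat nonlinear evaluations, nonconvex models, and other likelihoods. All proofs are in the supplement.

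## 2 Problem Set Up and the Implicit Delta Method

We condition on the features and observe responses
$$Y\sim\mathcal N(\mu,\sigma^2I_n),$$
where $\mu\in\mathbb R^n$ is arbitrary and $\sigma$ is known (see Remark 3). A model consists of a set $\Theta$, a vector of fitted values $f_\theta\in\mathbb R^n$ for each $\theta\in\Theta$, and a penalty $R:\Theta\to\mathbb R$. An evaluation is a function $\psi:\Theta\to\mathbb R$. We fit and evaluate:
$$L(\theta)=\frac{\|Y-f_\theta\|^2}{2\sigma^2}+R(\theta),\qquad \hat\theta\in\operatorname*{argmin}_{\theta\in\Theta} L(\theta),\qquad \hat\psi=\psi(\hat\theta).\tag{1}$$
We assume that a minimizer exists for every value of $Y$. Ties may be broken in any way that makes $\hat\psi$ a Borel function of $Y$.

We call the model **convex** if for all $\theta,\theta'\in\Theta$ and $t\in(0,1)$ there is $\theta_t\in\Theta$ with
$$f_{\theta_t}=(1-t)f_\theta+tf_{\theta'},\qquad R(\theta_t)\le(1-t)R(\theta)+tR(\theta').$$
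We call $\psi$ **linear** if $\theta_t$ can be chosen so that also $\psi(\theta_t)=(1-t)\psi(\theta)+t\psi(\theta')$. These conditions concern what the model can represent. They do not require $L$ to be convex in $\theta$ (see Section 5.1).

For a weight $\lambda\ne0$, IDM [12] computes
$$\hat\theta(\lambda)\in\operatorname*{argmin}_{\theta\in\Theta}\{L(\theta)-\lambda\psi(\theta)\},\qquad \hat\psi(\lambda)=\psi(\hat\theta(\lambda)),\qquad \hat V(\lambda)=\frac{\hat\psi(\lambda)-\hat\psi}{\lambda}.\tag{2}$$
It reports $\hat\psi\pm z\hat V(\lambda)^{1/2}$, at nominal level $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function. Throughout, $\lambda$ ranges over the weights for which the refit exists. Comparing the objectives at two weights shows that $\hat\psi(\lambda)$ is nondecreasing, so $\hat V(\lambda)\ge0$.

We must say what such an interval should cover. A regularized estimator can have any amount of bias, and a standard error does not account for bias. We therefore measure the position of a target $c$ within the sampling distribution of $\hat\psi$:
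$$b_+=\Phi^{-1}\big(P(\hat\psi\ge c)\big),\qquad b_-=\Phi^{-1}\big(P(\hat\psi\le c)\big).$$
The target is a median of $\hat\psi$ exactly when both numbers are nonnegative. When $c$ is the true value of the evaluation, they express the median bias of $\hat\psi$. If $\hat\psi$ were exactly normal with known variance, the Wald interval would cover $c$ with probability
$$\Phi(z+b_+)+\Phi(z+b_-)-1.\tag{3}$$
Our goal is to attain (3) for every $c$, without normality and without knowing the variance.

## 3 The Balanced Implicit Delta Method

The weight $\lambda$ has the units of $1/\psi$, so a rule for choosing it should fix the dimensionless quantity $\lambda^2\hat V(\lambda)$. For $t>0$ define
$$\hat s_\pm(t)=\inf\big\{t/\lambda:\ \lambda>0,\ \lambda^2\hat V(\pm\lambda)\le t^2\big\},$$
with $\inf\emptyset=\infty$. Whenever $\lambda^2\hat V(\pm\lambda)=t^2$ has a solution, monotonicity gives $\hat s_\pm(t)=\hat V(\pm\lambda)^{1/2}$, the usual IDM standard error. The infimum only serves to handle cases without a solution.

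The **balanced IDM** takes $t=z/2$:
$$\mathrm{CI}_z=\big[\hat\psi-z\,\hat s_-(z/2),\ \ \hat\psi+z\,\hat s_+(z/2)\big].\tag{4}$$
At the balanced weight, $\hat\psi(\lambda)-\hat\psi=\tfrac z2\hat V(\lambda)^{1/2}$. The refit thus lands halfway between $\hat\psi$ and the endpoint. Our main result is that this interval attains (3).

**Theorem 1.** *Suppose that the model is convex and $\psi$ is linear. Fix any $n$, $\mu$, $c\in\mathbb R$, and $z>0$. With probability at least $\Phi(z+b_+)$,*
$$c\le\hat\psi(\lambda)+\frac{z^2}{4\lambda}\qquad\text{for all }\lambda>0\text{ simultaneously}.\tag{5}$$
*Consequently,*
$$P(c\in \mathrm{CI}_z)\ge\Phi(z+b_+)+\Phi(z+b_-)-1.\tag{6}$$
*In particular, $\mathrm{CI}_z$ covers each median of $\hat\psi$ with probability at least $2\Phi(z)-1$.*

There is no remainder term, and ordinary least squares attains equality in (6). The theorem also says that any undercoverage of the true value is due to median bias. Hence any limit theorem that centers $\hat\psi$ at the truth, with a continuous limit law of median zero, gives asymptotic coverage of the truth. The rate and the law need not be known, and no variance estimator has to be shown consistent.

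The argument has two steps. By Gaussian isoperimetry, $Y$ is likely to lie within distance $\sigma z$ of some response vector whose fit has evaluation at least $c$. We do not know in which of the $n$ directions that vector lies. Convexity, however, lets one regularized refit bound the effect of perturbations in all directions at once.

In regular limits, a wide range of weights gives the same answer [12]. Our next result shows that in general the balanced weight is the only correct one.

**Theorem 2.** *Fix $z,t,\kappa>0$. The bound $\hat\psi+\kappa\hat s_+(t)$ is at least each median of $\hat\psi$ with probability at least $\Phi(z)$, for every convex model, linear evaluation, and mean, if and only if*
$$\kappa\ge t+\frac{z^2}{4t}.$$
*In particular, the multiplier $\kappa=z$ is valid only for $t=z/2$.*

The counterexamples are correctly specified, and their median is the true value. The infinitesimal version of IDM, which is the delta method itself, has no valid finite multiplier at all. Take $n=\sigma=1$, $\Theta=[-\delta,\delta]$, $f_\theta=\psi(\theta)=\theta$, $R=0$, and $\mu=0$. Whenever $|Y|>\delta$, the infinitesimal variance is zero and the interval misses $0$.

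One may ask whether enough bootstrap replicates could achieve the same guarantee. Take $\sigma=1$. A **resampling procedure** observes $Y$ and accesses the model only through refits on modified data. Each call submits responses $y\in\mathbb R^n$ and weights $w\in[0,\infty)^n$. It receives $f_\theta$, $\psi(\theta)$, and $R(\theta)$ at a minimizer of
$$\tfrac12\sum_iw_i(y_i-f_{\theta,i})^2+R(\theta).$$
Calls may be adaptive and randomized, and the procedure outputs an upper bound $U\in(-\infty,\infty]$. This includes the pairs, residual, wild, and parametric bootstraps, the jackknife, and subsampling.

**Theorem 3.** *Fix $\alpha\in(0,1/2)$. For each $n$, consider a resampling procedure making at most $q_n$ calls, where $\log q_n=o(n^{1/4})$. Suppose that $P(U\ge m)\ge1-\alpha$ for every convex model in which these refits exist, every linear evaluation, every $\mu$, and every median $m$ of $\hat\psi$. Then in the ridge model*
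$$\Theta=\mathbb R^n,\qquad f_\theta=\theta,\qquad R(\theta)=\tfrac12\|\theta\|^2,\qquad\psi(\theta)=\theta_1,\qquad\mu=0,$$
*we have $\limsup_n P(U<\infty)\le2\alpha$.*

The same limit is attained by reporting $\hat\psi$ with probability $2\alpha$ and $\infty$ otherwise. IDM also treats the model as a black box, since it reads only values of $\psi$. Yet on this model it reports the finite bound $Y_1/2+z/\sqrt2$ after two regularized refits.

**Remark 1 (Predicting a Replication).** Let $\hat\psi^*$ be the estimate from an independent copy of $Y$. Then $P(\hat\psi^*\in\mathrm{CI}_{\sqrt2z})\ge2\Phi(z)-1$, whatever the bias. The factor $\sqrt2$ is the one an exactly normal estimator would require.

**Remark 2 (Width).** When the balancing equation has a solution, the corresponding arm of (4) has length $2|\hat\psi(\lambda)-\hat\psi|$, and $\|f_{\hat\theta(\lambda)}-f_{\hat\theta}\|\le\sigma z/2$. The two fits are therefore hard to tell apart statistically. Take $z=1.96$, and consider any interval with 95% coverage of $\psi(\theta)$ under mean $f_\theta$, for all $\theta\in\Theta$. On data drawn from the fitted model, it is at least half as long as our arm with probability above $0.69$.

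**Remark 3 (Unknown Noise Level).** Specify the penalty on the scale of the sum of squares, so that the fit does not involve $\sigma$. Then (4) depends on $\sigma$ and $z$ only through $\sigma z$. Let $\hat\sigma^2$ be the mean squared prediction error on $k$ independent held-out responses with the same noise law. Coverage of the median is preserved if we replace $\sigma$ by $\hat\sigma$ and $z$ by the corresponding Student $t_k$ quantile. Separately, Theorem 1 holds whenever $Y$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. This includes Gaussian noise with any covariance $\preceq\sigma^2I_n$.

### 3.1 Extension to Arbitrary and Multivariate Evaluations

An optimized profit, a ranking metric, or the output of a simulator need not be linear or even continuous. Such evaluations can be handled by also reading the training loss of the refit. Let
$$\Theta_z=\{\theta\in\Theta:\ L(\theta)\le L(\hat\theta)+z^2/2\}.$$

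**Theorem 4.** *Suppose that the model is convex.*

*(a) Let $\psi:\Theta\to\mathbb R$ be arbitrary. With probability at least $\Phi(z+b_+)$, for all $\lambda>0$,*
$$c\ \le\ \sup_{\Theta_z}\psi\ \le\ \hat\psi(\lambda)+\frac{z^2/2-\big(L(\hat\theta(\lambda))-L(\hat\theta)\big)}{\lambda}.\tag{7}$$
*In particular, $[\inf_{\Theta_z}\psi,\ \sup_{\Theta_z}\psi]$ covers $c$ with probability at least (3).*

*(b) Let $\psi:\Theta\to\mathbb R^K$ with $K\le n$, and suppose that $\hat\psi$ is continuous in $Y$. There is a nonrandom $m\in\mathbb R^K$ such that*
$$P\big(m\in\psi(\Theta_z)\big)\ge P(\chi^2_K\le z^2)\qquad\text{for all }z>0.$$

For quadratic $L$ and linear $\psi$, the right side of (7) at $\lambda=z\hat V^{-1/2}$ equals $\hat\psi+z\hat V^{1/2}$. So the generality of part (a) costs nothing in that case.

Part (b) is a finite-sample Wilks theorem: the penalized likelihood ratio statistic for $\psi(\theta)=m$ is stochastically at most $\chi^2_K$, however many nuisance parameters there are. The point $m$ plays the role of a multivariate median. Its existence comes from Gromov's waist inequality [10].

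### 3.2 Handling Nonconvex Models

Theorem 1 is false without convexity. For even $n$, let $\Theta=\{\pm1\}\times\mathbb R^{n/2}$, with $f_{(1,x)}=(x,0)$ and $f_{(-1,x)}=(0,x)$. Let $\psi$ be the sign, and take $R=0$ and $\mu=0$. The best losses of the two branches differ by order $\sqrt n$, purely through noise. So $\mathrm{CI}_z$ shrinks around a random sign and misses the median $0$.

The remedy is to discount differences in loss that noise could explain. Let $\Theta=\mathbb R^d$, with $f$, $R$, and $\psi$ arbitrary. For fixed $\theta$ and $\vartheta$, the standard deviation of $L(\theta)-L(\vartheta)$ is $\|f_\theta-f_\vartheta\|/\sigma$. Accordingly, put
$$\Gamma(\theta,\vartheta)=L(\theta)-L(\vartheta)-z\|f_\theta-f_\vartheta\|/\sigma.$$
Run IDM once at any $\lambda>0$, and let $\Delta=\hat\theta(\lambda)-\hat\theta$. Then refit with the discounted loss:
$$G(\theta)=\max\{0,\ \Gamma(\theta,\hat\theta),\ \Gamma(\theta,\theta-\Delta)\},\qquad \hat\theta^+\in\operatorname*{argmin}_\theta\{2G(\theta)-\lambda\psi(\theta)\}.\tag{8}$$
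Define $\hat\theta^-$ in the same way with $(-\psi,-\Delta)$ in place of $(\psi,\Delta)$. We assume that these minimizers exist.

**Theorem 5.** *(a) For every model and evaluation, $[\psi(\hat\theta^-),\psi(\hat\theta^+)]$ covers $c$ with probability at least (3).*

*(b) Fix $d$ and $\lambda$. Let $f_\theta=(g_\theta(X_i))_{i\le n}$ with iid $X_i$, let $R=0$, and let $\mu=f_{\theta_0}$. Assume the following.*

- *The functions $g$ and $\psi$ are bounded.*
- *Near $\theta_0$, $\psi$ is continuously differentiable, and $g$ is twice continuously differentiable in $\theta$ with uniformly bounded derivatives.*
- *$I_0=\sigma^{-2}E[\nabla g_{\theta_0}\nabla g_{\theta_0}^\top]\succ0$ and $V_0=\nabla\psi(\theta_0)^\top I_0^{-1}\nabla\psi(\theta_0)>0$.*
- *For each $\eta>0$ there is $\gamma>0$ such that $P\big(\inf_{\|\theta-\theta_0\|>\eta}L(\theta)\ge L(\theta_0)+\gamma n\big)\to1$.*

*Then*
$$\psi(\hat\theta^\pm)=\hat\psi\pm z\sqrt{V_0/n}+o_p(n^{-1/2}).$$

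Three refits thus give a finite-sample guarantee for any architecture trained to a global minimum. In regular models they return the delta-method interval to first order.

### 3.3 Handling General Likelihoods

Now replace the squared error in (1) by a negative log likelihood $\ell(\theta)$ that is convex and differentiable on $\mathbb R^d$, as in logistic or Poisson regression. Let $\Theta\subseteq\mathbb R^d$ and $R$ be convex and nonrandom. IDM is unchanged by affine reparametrization. We may therefore use standardized coordinates, in which the true parameter is $0$ and the total Fisher information is the identity.

**Theorem 6.** *Suppose there are a fixed set $H\subseteq\mathbb R^d$, a vector $\xi\sim\mathcal N(0,I_d)$ defined jointly with the data, and an event of probability at least $1-\delta$ on which*
$$\{\theta:\|\theta-\hat\theta\|\le z\}\subseteq H\qquad\text{and}\qquad\sup_{\theta\in H}\|\nabla\ell(\theta)-(\theta-\xi)\|\le\delta.\tag{9}$$
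*Let $p=P(\hat\psi\ge c)$, and suppose $\delta<\min(p,z/2)$. Then (5), for affine $\psi$, and (7), for arbitrary $\psi$, hold with probability at least*
$$\Phi\big(z-2\delta+\Phi^{-1}(p-\delta)\big)-\delta.$$

For iid data and fixed $d$, condition (9) holds with $\delta\to0$ under the usual regularity of the likelihood, provided $\hat\theta$ is $\sqrt n$-consistent. Regularity here means a continuous, dominated Hessian, the information equality, and invertible information. To see this, take $H$ to be a ball of slowly growing radius, apply Taylor's theorem, and couple the asymptotically normal score with $\xi$.

The true parameter may lie on or near the boundary of $\Theta$, and $\Theta$, $R$, and $\psi$ may be nonsmooth and vary with $n$. This gives IDM a guarantee for constrained maximum likelihood, one of the directions left open in [12].

### 3.4 Implementation

Since (5) holds for all weights at once, we may choose $\lambda$ from the data, and we need not balance it exactly.

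> **Algorithm 1: Balanced IDM with a pilot**
>
> **Input:** objective $L$, linear evaluation $\psi$, multiplier $z$, pilot weight $\lambda_0>0$.
>
> 1. Compute $\hat\theta$ and $\hat\theta(\lambda_0)$.
> 2. Set $\lambda=z/(2\hat V(\lambda_0)^{1/2})$. If $\hat V(\lambda_0)=0$, take any $\lambda>\lambda_0$.
> 3. Compute $\hat\theta(\lambda)$ and $\hat\theta(-\lambda)$, reducing $\lambda$ if either does not exist.
> 4. Return $\big[\hat\psi(-\lambda)-z^2/(4\lambda),\ \hat\psi(\lambda)+z^2/(4\lambda)\big]$.

The output satisfies (6) however poor the pilot is. Its upper arm has length $z\hat V(\lambda)^{1/2}(k+k^{-1})/2$, where $k=2\lambda\hat V(\lambda)^{1/2}/z$ measures the imbalance. An imbalance by a factor of two raises the multiplier by 25%. One may continue by bisection and keep the tightest endpoints found. For (7) and (8), solving the refit only to within $\eta$ of optimality requires widening the endpoint by $\eta/\lambda$.

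## 4 Other Approaches and Related Work

We discuss the work closest to our results and the sources of the tools we use.

**Regularization-Based Variances.** The refit (2) and its consistency in regular models are due to Kallus and McInerney [12]. Their later work [17] shows that its infinitesimal limit recovers the linearized Laplace approximation. In linear models with Gaussian priors, it is classical that the posterior variance bounds the sampling variance of the posterior mean. Theorem 1 is a nonlinear counterpart of this fact. It requires a finite weight.

**Concentration for Convex Least Squares.** The two ingredients of Theorem 1 are classical: Gaussian isoperimetry [6, 21] and the argument that proximal maps are firmly nonexpansive [18]. Gaussian concentration and convexity have been combined to show that the overall error of a convex estimator concentrates [4, 9, 24]. Applied to $\hat\psi$, that approach gives a margin set by the worst-case Lipschitz constant. For a fitted value in isotonic regression this margin is of order $\sigma$, although the error is of order $n^{-1/3}$. What is new here is a margin computed from the data, with the exact normal constant. Wild refitting [25] also obtains finite-sample bounds from black-box refits, but for the overall prediction error.

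**Likelihood Ratios.** Nonasymptotic forms of Wilks' theorem [7, 20] involve the dimension or complexity of the model. Han, Sen and Shen [11] prove normal approximations for likelihood ratio statistics under convex constraints. The Burrus conjecture asserted that the interval in Theorem 4(a) covers the true value of a linear functional in nonnegatively constrained least squares. Batlle et al. [3] disproved it.

**Finite-Sample Inference.** The HulC [15] introduced the use of median bias as the sole condition for coverage, and we follow it in that respect. It uses estimators fitted on about six disjoint batches. Its guarantee therefore concerns the median of the batch estimators, which is consistent with Theorem 3. Universal inference [26] and related sample-splitting methods [23] cover the true parameter through a confidence set for the whole of it. Bias corrections [8, 16] reach the true value of an evaluation under smoothness and growth conditions on the dimension. The proof of Theorem 3 follows the pattern of black-box impossibility results such as [13], which alter the object where the procedure does not look. It is also related to limits on sample amplification [2].

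## 5 Examples

### 5.1 Wide Neural Nets

Consider the network $g_\theta(x)=\sum_{j=1}^Na_j(w_j^\top x)_+$ with weight decay $R(\theta)=\gamma\sum_j(a_j^2+\|w_j\|^2)$. Let $\psi$ be a prediction at a new input, or a weighted sum of such predictions. If $N\ge n+2$, the model is convex and $\psi$ is linear. The argument is standard [5, 19], and we give it for completeness.

Each unit contributes a vector in $\mathbb R^{n+2}$ to $(f_\theta,\psi(\theta),R(\theta))$. Multiplying $(a_j,w_j)$ by $\sqrt r$ multiplies that vector by $r$. A mixture of two networks thus lies in the cone generated by $2N$ such vectors. By Carathéodory's theorem, it is a nonnegative combination of at most $n+2$ of them, and so it is realized by one network.

Theorems 1 and 4 therefore apply, although the parameters are unidentified and outnumber the observations. The same argument covers any $\ell_1$-penalized linear combination of $N\ge n+2$ base predictors from a common class, such as trees or deep networks.

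### 5.2 Shape Constraints

Take isotonic regression on an equispaced grid, and let $\psi$ be the fitted value at the grid point nearest a fixed interior point. Suppose the true increasing curve is continuously differentiable there, with positive slope. Then $n^{1/3}$ times the estimation error converges to a continuous symmetric law [27]. Hence $b_\pm\to0$ at the true value, and $\mathrm{CI}_{1.96}$ covers the truth with asymptotic probability at least 95%. The method is given neither the rate, nor the limit law, nor the slope.

### 5.3 Constrained Inverse Problems

With $\Theta=[0,\infty)^d$, linear $f$ and $\psi$, and $R=0$, the interval in Theorem 4(a) is the one in the Burrus conjecture. The conjecture thus becomes true when the true value is replaced by the median of the estimator. In that form it holds for every convex constraint and every functional. Every counterexample to the original conjecture, including those in [3], must arise from median bias, and (3) bounds the resulting loss of coverage.

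## 6 Discussion, Limitations, and Conclusions

We have shown that the response of a fit to regularization by its own evaluation bounds the sampling uncertainty of that evaluation in finite samples, with the same constant as in the normal limit. Black-box resampling cannot do this.

The results have four main limitations.

1. They quantify sampling variation and do not remove bias. Coverage of the truth can be poor when median bias is large. For $K>1$, the center in Theorem 4(b) is only shown to exist.
2. The dimension-free statements condition on the features and need Gaussian-like noise. With $\Theta=\mathbb R^n$, $f_\theta=\theta$, $R=0$, and $\psi$ an indicator, Theorem 4(a) is the Gaussian isoperimetric inequality itself, which fails for general noise. The chi-square calibration is also known to fail in high-dimensional logistic regression [22].
3. The interval can be conservative under heavy shrinkage. In the ridge model of Theorem 3, it is $\sqrt2$ times as wide as the interval based on the true variance.
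4. The guarantees concern global minimizers. Whether a comparable statement holds for nonconvex models trained by local search remains open.

---

# Supplementary Materials

## A Omitted Proofs

Dividing $Y$ and $f$ by $\sigma$, we take $\sigma=1$. Write $L_y$ for the objective with responses $y$, and $\hat\theta_y$ for its chosen minimizer. Expanding the square gives
$$L_{Y+u}(\theta)=L(\theta)-\langle u,f_\theta\rangle+(\text{a term not depending on }\theta).\tag{10}$$

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$. We use two published inequalities.

**Gaussian isoperimetry** [6, 21]. For every Borel set $A\subseteq\mathbb R^n$ and every $z>0$,
$$\gamma_n\{y:\operatorname{dist}(y,A)<z\}\ge\Phi\big(z+\Phi^{-1}(\gamma_n(A))\big).$$

**The Gaussian waist inequality** [10]; see also [14]. For every continuous $F:\mathbb R^n\to\mathbb R^K$ with $K\le n$, there is $m\in\mathbb R^K$ such that, for all $z>0$,
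$$\gamma_n\{y:\operatorname{dist}(y,F^{-1}(m))\le z\}\ge P(\chi^2_K\le z^2).$$

### A.1 Two Lemmas

**Lemma 1.** *For any model and evaluation, with probability at least $\Phi(z+b_+)$ there are a vector $u$ with $\|u\|<z$ and a minimizer $\theta'$ of $L_{Y+u}$ with $\psi(\theta')\ge c$.*

*Proof.* The set $A=\{y:\psi(\hat\theta_y)\ge c\}$ has $P(Y\in A)=\Phi(b_+)$. The conclusion holds whenever $\operatorname{dist}(Y,A)<z$. Apply Gaussian isoperimetry to $A-\mu$. ∎

**Lemma 2.** *Suppose that the model is convex, and that $\lambda=0$ or $\psi$ is linear. If $\theta^*$ minimizes $F=L_y-\lambda\psi$, then for all $\theta$,*
$$F(\theta)\ge F(\theta^*)+\tfrac12\|f_\theta-f_{\theta^*}\|^2.$$

*Proof.* Mix $\theta^*$ and $\theta$ with weights $1-t$ and $t$. Expanding the squared error gives
$$F(\theta^*)\le F(\theta_t)\le(1-t)F(\theta^*)+tF(\theta)-\tfrac12t(1-t)\|f_\theta-f_{\theta^*}\|^2.$$
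Subtract $F(\theta^*)$, divide by $t$, and let $t\downarrow0$. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 1, which does not depend on $\lambda$. Fix $\lambda>0$, and write $\theta_\lambda=\hat\theta(\lambda)$ and $D=\|f_{\theta'}-f_{\theta_\lambda}\|$. Apply Lemma 2 to $L_{Y+u}$, using (10), and then to $L-\lambda\psi$:
$$L(\theta_\lambda)-\langle u,f_{\theta_\lambda}\rangle\ge L(\theta')-\langle u,f_{\theta'}\rangle+D^2/2,$$
$$L(\theta')-\lambda\psi(\theta')\ge L(\theta_\lambda)-\lambda\hat\psi(\lambda)+D^2/2.$$
Adding the two inequalities gives
$$\lambda\big(\psi(\theta')-\hat\psi(\lambda)\big)\le\langle u,f_{\theta'}-f_{\theta_\lambda}\rangle-D^2\le zD-D^2\le z^2/4.$$
Since $\psi(\theta')\ge c$, this proves (5).

If $\lambda^2\hat V(\lambda)\le t^2$, then $\hat\psi(\lambda)\le\hat\psi+t^2/\lambda$, and (5) gives $c\le\hat\psi+(t^2+z^2/4)/\lambda$. Taking the infimum over such $\lambda$,
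$$c\le\hat\psi+\Big(t+\frac{z^2}{4t}\Big)\hat s_+(t).\tag{11}$$
At $t=z/2$, the right side is the upper endpoint of $\mathrm{CI}_z$. Applying the same argument to $-\psi$ and $-c$, the lower endpoint is at most $c$ with probability at least $\Phi(z+b_-)$. A union bound gives (6). ∎

### A.3 Proof of Theorem 2

Sufficiency is (11). For necessity, suppose $\kappa t<t^2+z^2/4$, and take $n=1$ and $\mu=0$. In each of two cases we give a model in which $\hat\psi$ has median $0$ and $U=\hat\psi+\kappa\hat s_+(t)$ is negative for all $Y\le-z$.

In both models, for $Y$ near $-z$, the function $\lambda^2\hat V(\lambda)$ is jointly continuous in $Y$ and $\lambda>0$, and strictly increasing in $\lambda$. Hence $U$ is continuous at $Y=-z$. It is then negative slightly to the right of $-z$ as well, and $P(U\ge0)<\Phi(z)$ follows.

*Case $t\le z/2$.* Put $a=4t^2/z^2\in(0,1]$. Let $\Theta=\mathbb R$, $f_\theta=\psi(\theta)=\theta$, and
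$$R(\theta)=\tfrac12(a^{-1}-1)\min(\theta+z/2,\,0)^2.$$
Then $\hat\psi=g(Y)$ and $\hat\psi(\lambda)=g(Y+\lambda)$, where $g(y)=y$ for $y\ge-z/2$ and $g(y)=-z/2+a(y+z/2)$ otherwise. The median is $g(0)=0$.

For $Y\le-z$, the weight $\lambda=z/2$ has $\hat V(\lambda)=a$, so it solves $\lambda^2\hat V(\lambda)=t^2$. Hence $\hat s_+(t)=2t/z$, and
$$U\le g(-z)+\frac{2\kappa t}{z}=\frac2z\Big(\kappa t-t^2-\frac{z^2}4\Big)<0.$$

*Case $t>z/2$.* Put $k=2t^2/z^2+1/2>1$. Let
$$\Theta=\{(x,s):kx\le s\le x\},\qquad f_{(x,s)}=x,\qquad\psi(x,s)=s,\qquad R=0,$$
and break ties toward the smallest $s$. The constraint forces $x\le0$. Thus $\hat\psi=k\min(Y,0)$, which has median $0$.

For $Y=-y<0$ and $\lambda>0$ we have $\hat\psi(\lambda)=-(y-\lambda)_+$. The chosen weight $\lambda(y)$ therefore solves
$$\lambda\big(ky-(y-\lambda)_+\big)=t^2.$$
The left side increases in both $\lambda$ and $y$, and $\lambda(z)=z/2$. For $y\ge z$ it follows that $\lambda(y)\le z/2$, and the equation reads $(k-1)y\lambda+\lambda^2=t^2$. Therefore
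$$y\lambda(y)\ge\frac{t^2-z^2/4}{k-1}=\frac{z^2}2,\qquad\text{and so}\qquad ky\lambda(y)\ge t^2+\frac{z^2}{4}>\kappa t.$$
This says that $U=-ky+\kappa t/\lambda(y)<0$. ∎

### A.4 Proof of Theorem 3

We build convex models that answer every call as the ridge model does, except on a cone that the procedure cannot find.

*Step 1: the alternative models.* Let $h:\mathbb R^n\to[0,B]$ be smooth with bounded Hessian. On $\Theta=\mathbb R^n\times[0,B]$, set
$$f_{(x,s)}=x,\qquad\psi(x,s)=x_1+s,\qquad R(x,s)=\tfrac12\|x\|^2+\tfrac\eta2\big(s-h(x)\big)^2,$$
where $\eta>0$ satisfies $\eta B\sup\|\nabla^2h\|\le1$.

The Hessian of $R$ is the sum of a positive semidefinite rank-one matrix and the $x$-block $I_n-\eta(s-h)\nabla^2h\succeq0$. So the model is convex, and $\psi$ is linear. Every call has a unique minimizer, with the same $x$ as in the ridge model and with $s=h(x)$. The two models give the same answer whenever $h(x)=0$.

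*Step 2: the hidden cone.* Choose $a=a_n\to\infty$ with $\log(2q_n)=o(a)$ and $a=o(n^{1/4})$, and put $\tau=a/\sqrt n$. Draw independent $\xi,\varepsilon\sim\mathcal N(0,I_n)$, and set $\mu=\tau\xi$ and $Y=\mu+\varepsilon$. For $x\neq0$, let $T(x)=\langle x,\xi\rangle/\|x\|$.

Fix $\delta>0$ and $B\ge n$. Let $h$ be $B$ times a product of smooth cutoffs in $T(x)$ and in $\|x\|$, chosen so that

- $h(x)=0$ if $T(x)\le a-2\delta$ or $\|x\|\le1/2$;
- $h(x)=B$ if $T(x)\ge a-\delta$ and $\|x\|\ge1$.

Its Hessian is bounded, because $T$ is smooth away from $0$ and homogeneous of degree zero.

*Step 3: the median is large.* The variable $N'=\langle\varepsilon,\xi\rangle/\|\xi\|$ is standard normal and independent of $\xi$. Both $\|\xi\|$ and $\|Y\|$ equal $\sqrt n+O_p(1)$, so
$$T(Y)=\frac{\tau\|\xi\|^2+\|\xi\|N'}{\|Y\|}=a+N'+o_p(1).$$
Let $E=\{T(Y)\ge a-\delta,\ \|Y\|\ge2,\ Y_1\ge-n\}$. This event differs from $\{N'\ge-\delta\}$ by an event of vanishing probability. Hence $P(E\mid\xi)\to_p\Phi(\delta)>1/2$.

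On $E$ we have $\hat\psi=Y_1/2+h(Y/2)\ge B/2$. So, outside a set of $\xi$ of probability $o(1)$, every median of $\hat\psi$ given $\xi$ is at least $B/2$. Applying the assumed validity for each $\xi$, the output $U_h$ on the alternative model satisfies
$$P(U_h<B/2)\le\alpha+o(1).\tag{12}$$

*Step 4: the procedure does not find the cone.* Run the procedure on the ridge model with the same $Y$ and the same internal randomness $\omega$. Its fitted vectors $x^{(1)},x^{(2)},\dots$ and its output $U_0$ are functions of $(Y,\omega)$.

Put $e=Y/\|Y\|$. Gaussian conditioning gives
$$\xi=Ae+\frac{\zeta}{\sqrt{1+\tau^2}},\qquad A=\frac{\tau\|Y\|}{1+\tau^2}=a+o_p(1),$$
where $\zeta\sim\mathcal N(0,I_n)$ is independent of $(Y,\omega)$. In particular, $T(Y)=a+N+o_p(1)$, where $N=\langle e,\zeta\rangle$ is standard normal and independent of $(Y,\omega)$.

For nonzero $x^{(j)}$, let $v_j=x^{(j)}/\|x^{(j)}\|$ and $r_j=\|v_j-e\|$. If $r_j=0$, then $T(x^{(j)})=T(Y)$. Otherwise $N_j=\langle v_j-e,\zeta\rangle/r_j$ is standard normal given $(Y,\omega)$. Since $\langle v_j-e,e\rangle=-r_j^2/2$,
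$$T(x^{(j)})-T(Y)\le-\tfrac12Ar_j^2+r_j|N_j|\le\frac{N_j^2}{2A}.$$
A union bound gives $\max_jN_j^2=O_p(\log(2q_n))=o_p(a)$. Therefore
$$\max_jT(x^{(j)})\le a+N+o_p(1).$$
On $\{N<-3\delta\}$, apart from an event of probability $o(1)$, we thus have $h(x^{(j)})=0$ for all $j$. By induction over the calls, the two runs then coincide, and $U_h=U_0$.

*Step 5: conclusion.* By (12) and the independence of $N$ and $U_0$,
$$\Phi(-3\delta)\,P(U_0<B/2)\le\alpha+o(1).$$
None of the $o(1)$ terms depends on $B$. Let $B\to\infty$, then $n\to\infty$, and then $\delta\downarrow0$. This gives $\limsup_nP(U_0<\infty)\le2\alpha$ when $Y\sim\mathcal N(0,(1+\tau^2)I_n)$.

The Kullback–Leibler divergence of this law from $\mathcal N(0,I_n)$ is at most $n\tau^4/4=a^4/(4n)\to0$. By Pinsker's inequality, the same bound holds at $\mu=0$. ∎

### A.5 Proof of Theorem 4

Let $\|u\|\le z$, let $\theta'$ minimize $L_{Y+u}$, and put $D=\|f_{\theta'}-f_{\hat\theta}\|$. Lemma 2 with $\lambda=0$, together with (10), gives
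$$L(\theta')-L(\hat\theta)\le\langle u,f_{\theta'}-f_{\hat\theta}\rangle-D^2/2\le zD-D^2/2\le z^2/2.$$
Thus every such $\theta'$ lies in $\Theta_z$.

For (a), Lemma 1 now gives the first inequality in (7). For the second, every $\theta\in\Theta_z$ satisfies
$$L(\hat\theta(\lambda))-\lambda\hat\psi(\lambda)\le L(\theta)-\lambda\psi(\theta)\le L(\hat\theta)+z^2/2-\lambda\psi(\theta),$$
and we rearrange. The two-sided claim follows by applying this to $-\psi$ and taking a union bound.

For (b), apply the waist inequality to $F(\varepsilon)=\psi(\hat\theta_{\mu+\varepsilon})$. The fiber $F^{-1}(m)$ is closed. So, with probability at least $P(\chi^2_K\le z^2)$, some $u$ with $\|u\|\le z$ has $\psi(\hat\theta_{Y+u})=m$. Then $m\in\psi(\Theta_z)$. ∎

### A.6 Proof of Theorem 5

*Part (a).* On the event of Lemma 1, equation (10) gives, for every $\vartheta$,
$$L(\theta')-L(\vartheta)\le\langle u,f_{\theta'}-f_\vartheta\rangle\le z\|f_{\theta'}-f_\vartheta\|.$$
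So $\Gamma(\theta',\vartheta)\le0$ for all $\vartheta$, including data-dependent ones, and $G(\theta')=0$. Since $G\ge0$,
$$-\lambda\psi(\hat\theta^+)\le2G(\hat\theta^+)-\lambda\psi(\hat\theta^+)\le-\lambda\psi(\theta')\le-\lambda c.$$
The lower endpoint is symmetric, and a union bound finishes the proof.

*Part (b).* We treat $\hat\theta^+$. The proof for $\hat\theta^-$ is the same with signs reversed.

Since $G(\hat\theta)=0$ and $\psi$ is bounded, $G(\hat\theta^+)=O(1)$. Hence
$$L(\hat\theta^+)-L(\hat\theta)\le z\|f_{\hat\theta^+}-f_{\hat\theta}\|+O(1).\tag{13}$$
Because $g$ and $\psi$ are bounded, each of $\hat\theta$, $\hat\theta(\lambda)$, and $\hat\theta^+$ has loss at most $L(\theta_0)+O(\sqrt n)$. By the last assumption, all three are consistent for $\theta_0$.

By the uniform law of large numbers, $n^{-1}\nabla^2L$ and $n^{-1}\sum_i\nabla g_\theta(X_i)\nabla g_\theta(X_i)^\top$ converge in probability to $I_0$, uniformly on shrinking neighborhoods of $\theta_0$. Write $v=\nabla\psi(\theta_0)$. The first-order conditions $\nabla L(\hat\theta)=0$ and $\nabla L(\hat\theta(\lambda))=\lambda\nabla\psi(\hat\theta(\lambda))$ give
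$$n\Delta\to_p\lambda I_0^{-1}v.$$

With probability tending to one, the left side of (13) is at least a positive constant times $n\|\hat\theta^+-\hat\theta\|^2$. The right side is at most a constant times $\sqrt n\|\hat\theta^+-\hat\theta\|+1$. Therefore $\hat\theta^+-\hat\theta=O_p(n^{-1/2})$.

For $\theta=\hat\theta+h/\sqrt n$, Taylor's theorem gives, uniformly over bounded $h$,
$$\sqrt n\,(\psi(\theta)-\hat\psi)=v^\top h+o_p(1),$$
$$\Gamma(\theta,\hat\theta)=\tfrac12h^\top I_0h-z\,(h^\top I_0h)^{1/2}+o_p(1),$$
$$\sqrt n\,\Gamma(\theta,\theta-\Delta)=\lambda\big(v^\top h-z\sqrt{V_0}\big)+o_p(1).$$

Fix $\eta\in(0,z)$ and take $h=(z-\eta)I_0^{-1}v/\sqrt{V_0}$. The last two limits are negative, so $G$ vanishes at this point with probability tending to one.

Put $x=\sqrt n\,(\psi(\hat\theta^+)-\hat\psi)$ and $w=z\sqrt{V_0}$. The expansions give $\sqrt n\,G(\hat\theta^+)\ge\lambda(x-w)_+-o_p(1)$. Comparing $\hat\theta^+$ with the point just constructed in (8) yields
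$$w-|x-w|=x-2(x-w)_+\ge w-\eta\sqrt{V_0}-o_p(1).$$
Since $\eta$ is arbitrary, $x\to_pw$. ∎

### A.7 Proof of Theorem 6

Let $E$ be the event in (9), and let $A$ be the set of values that $\xi$ takes on $E\cap\{\hat\psi\ge c\}$. The closure of $A$ has Gaussian measure at least $p-\delta$. By isoperimetry, with the stated probability, $E$ occurs and $\operatorname{dist}(\xi,A)<z-2\delta$.

In that case there is another outcome in $E$, with loss $\ell'$, fit $\theta'$, and Gaussian vector $\xi'$, such that $\psi(\theta')\ge c$ and $\|\xi-\xi'\|<z-2\delta$. Put $g'=\nabla\ell'(\theta')$.

Let $e$ be a unit vector. For $0\le r\le z$ we have $\theta'+re\in H$, so (9) for the two outcomes gives
$$\langle\nabla\ell(\theta'+re)-g',e\rangle\ge r-\|\xi-\xi'\|-2\delta\ge r-z.$$
The left side is nondecreasing in $r$, because $\ell$ is convex. Thus, for all $r\ge0$,
$$\langle\nabla\ell(\theta'+re)-g',e\rangle\ge-(z-r)_+.\tag{14}$$
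The first-order condition for $\theta'$ is
$$R(\theta)-R(\theta')+\langle g',\theta-\theta'\rangle\ge0\qquad\text{for all }\theta\in\Theta.\tag{15}$$

For affine $\psi$, write $\theta_\lambda=\hat\theta(\lambda)=\theta'+re$. Its first-order condition gives
$$R(\theta')-R(\theta_\lambda)+\langle\nabla\ell(\theta_\lambda),\theta'-\theta_\lambda\rangle\ge\lambda\big(\psi(\theta')-\hat\psi(\lambda)\big).$$
Adding (15) at $\theta_\lambda$ and using (14), we get
$$\lambda\big(\psi(\theta')-\hat\psi(\lambda)\big)\le r(z-r)_+\le z^2/4.$$
This proves (5).

For arbitrary $\psi$, write instead $\hat\theta=\theta'+re$. By (15) and (14),
$$L(\hat\theta)-L(\theta')\ge\int_0^r\langle\nabla\ell(\theta'+se)-g',e\rangle\,ds\ge-z^2/2.$$
So $\theta'\in\Theta_z$, and (7) follows as in A.5. ∎

### A.8 Proofs for Remarks 1–3

*Remark 1.* Let $p(c)=P(\hat\psi\ge c)$. The variable $p(\hat\psi^*)$ is stochastically at least uniform. So $b_+$, evaluated at $c=\hat\psi^*$, is stochastically at least a standard normal $N$, and the same holds for $b_-$. Condition on $\hat\psi^*$, apply (6), and use $E\,\Phi(\sqrt2z+N)=\Phi(z)$.

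*Remark 2.* Apply Lemma 2 to $L$ and to $L-\lambda\psi$, and add. This gives
$$\|f_{\hat\theta(\lambda)}-f_{\hat\theta}\|^2\le\lambda(\hat\psi(\lambda)-\hat\psi)=z^2/4.$$
Now hold both fits fixed. The competing interval contains $\hat\psi(\lambda)$ with probability at least $0.95$ under mean $f_{\hat\theta(\lambda)}$. By the Neyman–Pearson lemma, it does so with probability at least $\Phi(\Phi^{-1}(0.95)-0.98)>0.74$ under mean $f_{\hat\theta}$. Under that mean it also contains $\hat\psi$ with probability at least $0.95$. So it contains both with probability above $0.69$.

*Remark 3.* Let $c$ be a median, let $A$ be as in Lemma 1, and put $D=\operatorname{dist}(Y,A)$. Then $P(D<z)\ge\Phi(z)$ for every $z>0$. The argument in A.2 is deterministic, so the upper endpoint computed with $t\hat\sigma$ in place of $z$ is at least $c$ whenever $D<t\hat\sigma$.

Given $Y$, the variable $k\hat\sigma^2$ is noncentral $\chi^2_k$, and so it is stochastically at least $\chi^2_k$. Hence
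$$P(D<t\hat\sigma)\ge E\,\Phi\Big(t\sqrt{\chi^2_k/k}\Big),$$
which is the Student $t_k$ distribution function at $t$. The lower endpoint is symmetric.

Finally, suppose $Y=S(\varepsilon)$, with $S$ 1-Lipschitz and $\varepsilon$ standard Gaussian. Then $\operatorname{dist}(Y,A)\le\operatorname{dist}(\varepsilon,S^{-1}(A))$, so Lemma 1 still holds. That lemma is the only place where the proof of Theorem 1 uses the law of $Y$. ∎
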